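# How Many Impact Responses Can Change When the Proxies Are Invalid?

Claude

*Autonomous unpublished manuscript*

**Abstract.** A volatility break identifies a structural VAR whose impact matrix stays constant. Proxies that load on all the shocks allow some impact coefficients to change, and we determine exactly how many. With $n$ variables and $r<n$ such proxies, the order condition permits $rn$ changes. The largest number that generically preserves local identification wherever the changes fall is

$$rn-\max\{(a-1)(b-1):\ 1\le a\le r,\ 1\le b\le n-r,\ a+2b\le n\}.$$

The order condition is therefore sufficient with one proxy, or with at most five variables. It first fails with six variables and two proxies. When the responses of $h$ variables to $k$ shocks change, the model is generically identified if and only if $k+\lceil k/r\rceil(h-r)\le n$, and identification is then global. No exogeneity or zero restriction is used.

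## 1. Introduction

A shift in the variances of the structural shocks identifies a structural vector autoregression (SVAR), provided that the impact matrix does not shift too. That proviso is hard to defend when the break separates two macroeconomic regimes. Angelini, Fanelli and Neri (2024), henceforth AFN, weaken it by appending proxies to the system and holding only selected coefficients fixed. Their proxies may be contaminated by non-target shocks. Whether a given set of stability restrictions works is decided by the rank of a Jacobian matrix, which must be evaluated specification by specification.

This leaves open what an invalid proxy is worth. Suppose that the shock variances change freely and that no coefficient is known to be zero. Without proxies, not one impact coefficient may change. With $r$ proxies, counting moments suggests that $rn$ may. Can the researcher choose any $rn$?

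We show that the answer is yes if and only if $r=1$, $r=n-1$ or $n\le5$, and we find the exact number for every $n$ and $r$. In a large system the first proxy frees $n$ arbitrary coefficients, but each further proxy frees only about $n/2$. The loss comes from an indivisibility. Each proxy acts like a bin into which unstable shocks must be packed whole, and in the worst configurations the leftover room is of no use. A specification can thus have many more moments than parameters and still fail the rank condition everywhere.

We also solve completely the case in which a block of the impact matrix changes. There, local and global identification generically coincide and are decided by one inequality.

**Connections with the literature.** Identification with a constant impact matrix is due to Rigobon (2003) and Lanne and Lütkepohl (2008). Schlaak, Rieth and Podstawski (2023) add a possibly contaminated proxy to that model. Lütkepohl and Schlaak (2022) and Bruns and Lütkepohl (2024) test for changing responses using valid proxies, while Huang and Neri (2026) obtain identified sets by bounding contamination.

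Stability restrictions go back to Magnusson and Mavroeidis (2014). The closest results are those of Bacchiocchi and Fanelli (2015), Bacchiocchi and Kitagawa (2024) and AFN. They cover wider classes of restrictions than ours, and give a necessary order condition together with rank conditions for local identification. To our knowledge, it was not known when counting alone guarantees the rank condition. Counting rules for zero restrictions in a single regime are given by Rubio-Ramírez, Waggoner and Zha (2010).

The proofs borrow standard ideas from other fields. These are the uncrossing of set systems, degree-sequence reductions in the style of Hakimi (1962), conditioned invariant subspaces (Basile and Marro, 1969), and Kronecker's theory of matrix pencils (Gantmacher, 1959).

**Structure of the paper.** Section 2 presents the model and the results. Section 3 gives examples and Section 4 concludes. All proofs are in the supplementary material that follows.

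## 2. Proxy-SVARs with Changing Impact Responses

### 2.1 Baseline model and assumptions

Let $\eta_t$ stack $n$ VAR innovations and $r$ proxies, with $1\le r<n$. Before the break, the shocks have covariance $I_n$, the impact matrix is $H$, and the proxies have loadings $R$. After it, these become $\Lambda$, $H+\Delta_H$ and $R+\Delta_R$. Write $B=(H',R')'$ and $\Delta=(\Delta_H',\Delta_R')'$. The moment conditions of AFN are

$$\Sigma_{\eta,1}=BB'+\mathrm{diag}(0,\Omega_1),\qquad \Sigma_{\eta,2}=(B+\Delta)\Lambda(B+\Delta)'+\mathrm{diag}(0,\Omega_2),\tag{1}$$

where $\Omega_1$ and $\Omega_2$ are the covariance matrices of the measurement errors.

**Assumption 1 (Volatility shift).** $H$ and $H+\Delta_H$ are nonsingular, $\Omega_1$ and $\Omega_2$ are positive definite, and $\Lambda=\mathrm{diag}(\lambda_1,\dots,\lambda_n)$ has distinct positive entries.

**Assumption 2 (Stability restrictions).** $\Delta$ vanishes outside a known set $E$ of positions, called the *pattern*. The number $c_j$ of positions of $E$ in column $j$ is at most $n$. There are no other restrictions.

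The leading case is $\Delta_R=0$, in which $c_j\le n$ holds automatically. Assumption 2 also permits changes in relevance and contamination, which then count towards $|E|$.

The *rank condition* requires the Jacobian of (1) with respect to the free parameters, including $\Lambda$, to have full column rank. It is sufficient for local identification, and necessary wherever the rank is locally constant, hence almost everywhere (Rothenberg, 1971). The *order condition* is $|E|\le rn$.

A property holds *generically* if, for every $\Lambda$ in Assumption 1, it holds for almost all values of the other free parameters. We call $E$ *identifying* if the rank condition holds generically.

### 2.2 A packing condition

Regard each shock with $c_j>r$ as an *item* of size $c_j-r$. For $i=1,\dots,r$, let *bin* $i$ have size $\#\{j:c_j\le r-i\}$. The order condition says that the total size of the items is at most the total size of the bins.

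**Proposition 1 (Packing).** *Under Assumptions 1–2, $E$ is identifying if the items can be placed in the bins, unsplit and without overflow. In particular, writing $\bar c=\max_jc_j$, it is identifying if $\bar c\le r$ or if*

$$|E|\le rn-(r-1)(\bar c-r-1).$$

The condition depends only on how many responses to each shock change. It does not matter which variables are involved.

### 2.3 Block changes

The next result shows that the indivisibility of the items is a real obstruction.

**Proposition 2 (Blocks).** *Under Assumptions 1–2, let $E$ consist of the entries of $H$ in $h\ge1$ given rows and $k\ge1$ given columns.*

*(i) If*

$$k+\lceil k/r\rceil\,(h-r)\le n,\tag{2}$$

*then $E$ is identifying. Moreover, the parameters are generically globally identified, up to the signs and order of the shocks.*

*(ii) If (2) fails, then at every parameter value the kernel of the Jacobian has dimension at least $k+\lceil k/r\rceil(h-r)-n>0$.*

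Inequality (2) always holds if $k\le r$ or $h\le r$. Thus $r$ invalid proxies allow arbitrary changes in the impact of $r$ shocks, or in the impact responses of $r$ variables.

### 2.4 Arbitrary changes

Call a pair of integers $(a,b)$ *feasible* if $1\le a\le r$, $1\le b\le n-r$ and $a+2b\le n$. Define

$$g(n,r)=\max_{(a,b)\text{ feasible}}(a-1)(b-1),\qquad \kappa(n,r)=rn-g(n,r),$$

with $g=0$ if no pair is feasible. The following is our main result.

**Proposition 3 (The exact number of free responses).** *Under Assumptions 1–2:*

*(i) Every pattern with $|E|\le\kappa(n,r)$ is identifying.*

*(ii) Some pattern with $|E|=\kappa(n,r)+1$, confined to $H$, fails the rank condition at every parameter value.*

We have $g>0$ exactly when $(2,2)$ is feasible. So the order condition is sufficient for all patterns if and only if $r=1$, $r=n-1$ or $n\le5$. For fixed $r$ and growing $n$, $\kappa(n,r)=(r+1)n/2+O(1)$.

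Genericity has economic content here, because the proxies must load on the shocks. If $\Delta_R=0$, system (S1) below shows that the rank condition requires $|E|\le n\,\mathrm{rank}(R)$. At $R=0$ it fails for every nonempty pattern confined to $H$.

Contamination can also be essential. Let $n=2$ and $r=1$, and let both responses to the second shock change. This pattern is identifying. Yet $\lambda_2$ is unidentified if the proxy is exactly valid for the first shock.

## 3. Two Illustrations

**A fiscal system.** The application in AFN has three variables and two proxies. By Proposition 3, any six of the nine impact coefficients may change, together with all three shock variances. By Proposition 2, if these six are the responses to the tax and spending shocks, identification is generically global. No zero restriction is needed, but the proxy loadings are held constant. With the tax proxy alone, any three coefficients may change.

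**Larger systems.** Let $n=6$ and $r=2$. If the responses of three variables to four shocks change, the model is generically globally identified. If the responses of four variables to three shocks change, the rank condition fails everywhere. Both specifications meet the order condition with equality.

With $n=10$ and $r=4$, let the responses of seven variables to five shocks change. There are five more moments than parameters, and the rank condition again fails everywhere. Table 1 gives further values of the threshold.

**Table 1.** $\kappa(n,r)$, with the order bound $rn$ in parentheses.

| | $n=5$ | $n=6$ | $n=8$ | $n=10$ | $n=20$ |
|---|---|---|---|---|---|
| $r=1$ | 5 (5) | 6 (6) | 8 (8) | 10 (10) | 20 (20) |
| $r=2$ | 10 (10) | 11 (12) | 14 (16) | 17 (20) | 32 (40) |
| $r=3$ | 15 (15) | 17 (18) | 22 (24) | 26 (30) | 46 (60) |
| $r=4$ | 20 (20) | 23 (24) | 29 (32) | 34 (40) | 59 (80) |

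## 4. Concluding Remarks

Invalid proxies can be exchanged for stability restrictions at a rate that is now known exactly. A researcher who frees at most $\kappa(n,r)$ impact coefficients can choose them on economic grounds alone and retain generic local identification.

Global identification is established here only for blocks. The results do not cover additional zero restrictions, the restriction $\Lambda=I_n$ that AFN's application effectively imposes, or more than two regimes.

## Supplementary Material

Notation is local to this supplement. We fix $\Lambda$ and put $\mu_j=-1/\lambda_j$. For an index set $U$, $\mu_U$ is the diagonal matrix with entries $\mu_j$, $j\in U$. We write $a^+=\max(a,0)$ and $a^-=\max(-a,0)$.

### S.1 The rank condition as a linear system

For a square matrix $Z$, let $A=A(Z)$ be the skew-symmetric matrix with

$$A_{lj}=\frac{Z_{lj}+Z_{jl}}{\mu_l-\mu_j},\qquad l\ne j.$$

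Let $S_i=\{j:(i,j)\notin E\}$ be the stable set of row $i$. Let $f_i'$ and $\delta_i'$ be the $i$-th rows of $(B+\Delta)\Lambda$ and $\Delta$.

**Lemma 1.** *The kernel of the Jacobian is isomorphic to the space of solutions $Z$ of*

$$f_i'Z_{\bullet j}+\delta_i'A_{\bullet j}=0\qquad\text{for all }i\text{ and all }j\in S_i.\tag{S1}$$

*Proof.* The matrices $\Omega_1$ and $\Omega_2$ are Schur complements in (1). A kernel direction therefore fixes them, and fixes $BB'$ and $(B+\Delta)\Lambda(B+\Delta)'$, to first order. Both $B$ and $B+\Delta$ have full column rank, so this means

$$\dot B=BA,\qquad \dot B+\dot\Delta=(B+\Delta)X,\qquad A'=-A,\qquad X\Lambda+\Lambda X'+\dot\Lambda=0.$$

Write $X=A+\Lambda Z$. The off-diagonal part of the last equation says that $A=A(Z)$, and its diagonal determines $\dot\Lambda$. Finally, $\dot\Delta=(B+\Delta)\Lambda Z+\Delta A$ must vanish outside $E$. ∎

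Call a family $(S_i)$ *rigid* if (S1) has only the zero solution for some *row data* $(f_i,\delta_i)$, with $\delta_i$ vanishing on $S_i$. The minors of (S1) are polynomials in the row data, so the same then holds for almost all row data. Thus rigidity for every $\Lambda$ means that $E$ is identifying.

**Lemma 2.** *A family is rigid if the nested family with the same number of stable entries in each column is rigid.*

*Proof.* Replace two incomparable sets $S_1,S_2$ by $S_1\cup S_2$ and $S_1\cap S_2$. This preserves the column counts and increases $\sum|S_i|^2$, so repeating it leads to the nested family. It suffices to reverse one such step.

Let $\rho$ and $\bar\rho$ be the data of the union and intersection rows in a system with only the zero solution. Write $\bar\rho=\rho_2-\rho_1$, where the $\delta$-part of $\rho_i$ vanishes on $S_i$. Give row $S_i$ the data $\rho+\epsilon\rho_i$. For $j\in S_1\cap S_2$, replace the second of the two equations by their difference divided by $\epsilon$. As $\epsilon\to0$, the system converges to the given one. It therefore has only the zero solution for small $\epsilon\neq0$. ∎

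### S.2 A reduction, and the proof of Proposition 1

For $x\in\mathbb Z^m$, define

$$K_t=\{j:x_j\ge t\},\qquad U_i=\{j:x_j\le-i\},\qquad \sigma(x)=-\sum_jx_j.$$

The nested family of $x$ has one row for each integer *level* $t\le m$, whose stable set is the complement of $K_t$. Column $j$ is thus stable at the levels $x_j<t\le m$. We call $x$ rigid if this family is rigid, and we count the empty vector as rigid.

If $x\le0$, then $x$ is rigid: take $f_1,\dots,f_m$ to be the unit vectors. If $x$ is rigid, then every $x_j<m$, since otherwise $Z_{jj}$ is free.

By Lemma 2, we may study a pattern $E$ through the vector $x_j=c_j-r$. Its positive entries are the items, the sets $U_1,\dots,U_r$ are the bins, and

$$\sigma(x)=rn-|E|=\sum_i|U_i|-\sum_jx_j^+.$$

**Lemma 3.** *Let $J$ and $U$ be disjoint index sets. Let $\Xi_j\subset\mathbb R^{|U|}$, $j\in J$, be subspaces with $\sum\dim\Xi_j\le|U|$. For some invertible $C$, the equation*

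$$\sum_{j\in J}(\mu_jI-\mu_U)^{-1}C\xi_j=0,\qquad \xi_j\in\Xi_j,$$

*has only the zero solution.*

*Proof.* Suppose first that each $\Xi_j$ is spanned by the unit vectors with indices in a set $T_j$. Choose disjoint sets $W_t\subset U$ with $|W_t|=\#\{j:t\in T_j\}$, and let column $t$ of $C$ be the indicator of $W_t$. The equations split into square systems with Cauchy matrices $(1/(\mu_j-\mu_l))$, which are nonsingular. A small perturbation makes $C$ invertible.

In general, let $D_\epsilon=\mathrm{diag}(\epsilon,\epsilon^2,\dots)$. An echelon basis shows that each $D_\epsilon\Xi_j$ converges to a coordinate subspace as $\epsilon\to0$. If $C$ works for the limits, then $CD_\epsilon$ works for small $\epsilon$. ∎

**Lemma 4 (Reduction).** *Fix $i\ge1$, and put $U=U_i$ and $u=|U|$. Let $J$ be disjoint from $U$. For each $j\in J$, let $L_j$ be either empty or a nonempty set $K_{t_j}$ disjoint from $J$, where these $t_j$ are distinct and exceed $u$. Suppose that*

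$$z_j:=x_j+|L_j|\ge0\quad(j\in J),\qquad \omega:=u-\sum_{j\in J}z_j\ge0.$$

*Form $x'$ from $x$ by deleting $J$, adding one on $U$, and subtracting one on each $L_j$. Then $\sigma(x)=\sigma(x')+\omega$. If $x'$ is rigid, so is $x$.*

*Proof.* The identity is immediate. Assume that $x'$ is rigid.

*Choice of rows.* Let $m_0$ be the number of empty $L_j$. We claim that $\max x\le m-m_0$. For $j\in J$ we have $x_j\le u\le m-|J|$. If the maximum is attained at $l\notin J$, then $l$ lies in every nonempty $L_j$, so $x_l=x_l'+|J|-m_0<m-m_0$.

Assign the $m_0$ highest levels to the empty $L_j$. Now $L_j=K_{t_j}$ for all $j\in J$, with distinct $t_j\in(u,m]$. Give the row at level $t_j$ the data $f=e_j$, $\delta=0$. Give the row at level $1-i$, whose stable set is $U$, the data $f=0$, $\delta=\sum_{j\in J}e_j$. Call the other rows *ordinary*, and give them data supported outside $J$.

The equations of the ordinary rows in the columns outside $J$ form the nested system of $x'$. The remaining equations involve only entries of $Z$ with an index in $J$. It suffices to find ordinary data for which this second system has only the zero solution, since almost all ordinary data then work for both systems.

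*The second system.* The rows that are not ordinary give

$$Z_{jl}=0\quad(j\in J,\ l\notin L_j),\qquad \sum_{j\in J}(\mu_jI-\mu_U)^{-1}Z_{Uj}=0.\tag{S2}$$

There are $m-u-|J|$ ordinary levels above $u$, all stable on $J$. Give them $\delta=0$ and, as $f$, the unit vectors indexed outside $J\cup U$. Then $Z_{lj}=0$ for $j\in J$ and $l\notin J\cup U$.

The unknowns left for $j$ are $Z_{Uj}$ and $(Z_{jl})_{l\in L_j}$. The latter is equivalent to $a_j=(A_{lj})_{l\in L_j}$. With $L=\bigcup_jL_j$, we also have $A_{lj}=0$ for $l\in L\setminus L_j$.

At levels $1,\dots,u$, let the $f_t$ be supported on $U$ and form the rows of $C^{-1}$, for an invertible $C$ chosen below. At ordinary levels $t\le0$, put $f_t=0$. At all ordinary levels $t\le u$, let $\delta_t$ be generic with support in $L$, which is allowed because $L\subset K_t$.

Put $\xi_j=C^{-1}Z_{Uj}$, and set $\xi_{j,t}=0$ for $t\le0$. The remaining equations of column $j$ are

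$$\xi_{j,t}+\sum_{l\in L_j}\delta_{t,l}\,a_{j,l}=0,\qquad x_j<t\le u.$$

There are $u-x_j\ge|L_j|$ of them, so $\xi_j=0$ forces $a_j=0$. Exactly $x_j^-\le|L_j|$ of them have $t\le0$, and these constrain $a_j$ independently. The others determine all but $x_j^+$ coordinates of $\xi_j$. Hence $\xi_j$ ranges over a subspace of dimension $z_j$ that does not depend on $C$. By Lemma 3, $C$ can be chosen so that (S2) forces every $\xi_j=0$. ∎

We call this step a *move* with *waste* $\omega$. If $L_j\neq\emptyset$, we say that $j$ *carries* $L_j$.

In a move, the entries in $U$ stay nonpositive and those in $L$ stay at least $u$. So a move deletes $U_i$ from the list of bins, and deletes the carried sets from the list $K_1,K_2,\dots$. It changes the other members of these lists only by removing $J$.

**Proof of Proposition 1.** Given a packing, make one move for each bin. Take $J$ to be the set of items in it and every $L_j$ empty. The resulting vector is nonpositive, so $x$ is rigid.

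If no packing exists, place items for as long as one fits. An item of some size $z$ is left over, and each bin has room at most $z-1$. Hence

$$\sigma(x)\le r(z-1)-z=(r-1)(z-1)-1.\tag{S3}$$

Since $z\le\bar c-r$, the stated bound on $|E|$ is violated. ∎

### S.3 Proof of Proposition 2

Let $D$ be the set of changing columns and $U$ its complement. Put

$$u=n-k,\qquad d=h-r,\qquad q=\lceil k/r\rceil,$$

so that (2) reads $qd\le u$. Write $H_2=H+\Delta_H$ and $\Gamma=RH_2^{-1}\Delta_H$. Let $B^0$ consist of the $n-d$ rows of $B$ that do not change. If $d\ge1$, its kernel is generically spanned by the columns of an $n\times d$ matrix $K$ of rank $d$. We write $K_U$ for the rows of $K$ in $U$.

**Part (i).** If $d\le 0$ there are no items. Otherwise there are $k$ items of size $d$ and $r$ bins of size $u\geq qd$. Proposition 1 gives the rank condition in both cases.

An observationally equivalent structure has loadings $BP$ and $(B+\Delta)Q$ in the two regimes, and variances $\tilde\Lambda$, where

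$$P'P=I,\qquad Q\tilde\Lambda Q'=\Lambda,\qquad B^0(Q-P)=0.$$

It suffices to show that $Q=P$, because $P\tilde\Lambda P'=\Lambda$ then makes $P$ a signed permutation. If $d\le0$, this follows from the generic full column rank of $B^0$.

Let $d\ge1$ and write $Q=P+K\Xi$. Put $M=H^{-1}H_2\Lambda$ and $V=\mathrm{span}\{e_j:j\in U\}$. On $V$ we have $M=\Lambda$ and $\Gamma=0$. Two properties hold generically:

- **(G1)** $\bigcap_{t=0}^{q-1}\ker(\Gamma M^t)=V$.
- **(G2)** $(K_U,\Lambda_UK_U,\dots,\Lambda_U^{q-1}K_U)$ has rank $qd$.

Both are maximal-rank conditions, so one example of each suffices. For (G1), replace $\Delta_H$ by $\epsilon\Delta_H$, so that $\epsilon^{-1}\Gamma M^t\to RH^{-1}\Delta_H\Lambda^t$. Since $h\ge r$, the rows of $RH^{-1}\Delta_H$ can be taken to be the indicators of $r$ sets, each of size at most $q$, that partition $D$. Vandermonde determinants then give rank $k$. For (G2), take the columns of $K$ to be the indicators of $d$ disjoint subsets of $U$ of size $q$.

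Let $\tilde V=\mathrm{span}\{P_{\bullet j}:j\in U\}$. For $j\in U$, stability of the whole column gives $Q_{\bullet j}=H_2^{-1}HP_{\bullet j}$ and $\Gamma P_{\bullet j}=0$. If $K'v=0$, then $\Lambda v=Q\tilde\Lambda Q'v=Q\tilde\Lambda P'v$. Therefore

$$\tilde V\subset\ker\Gamma,\qquad M(\tilde V\cap\ker K')\subset\tilde V.\tag{S4}$$

Let $N_i=\bigcap_{0\le t<i}\ker(K'M^t)$ and $V_i=V\cap N_i$, with $N_0=\mathbb R^n$. If $v\in\tilde V\cap N_{q-1}$, then (S4) puts $v,Mv,\dots,M^{q-1}v$ in $\ker\Gamma$, so $v\in V_{q-1}$ by (G1). By (G2),

$$\dim(\tilde V\cap N_{q-1})\ge u-(q-1)d=\dim V_{q-1}.$$

Hence $V_{q-1}\subset\tilde V$.

For $1\le i<q$ we have $V_{i-1}=V_i+MV_i$. Indeed, both summands lie in $V_{i-1}$. On that space $K'M^{i-1}$ has kernel $V_i$, and it maps $MV_i$ onto $\mathbb R^d$ by (G2). Descending in $i$ and using (S4), we obtain $V\subset\tilde V$, and so $V=\tilde V$.

Since $H_2=H$ on $V$, it follows that $Q_{\bullet j}=P_{\bullet j}$ for $j\in U$. The matrices $P'P$ and $Q'\Lambda^{-1}Q$ are diagonal, so for $j\in D$ both $P_{\bullet j}$ and $Q_{\bullet j}$ vanish on $U$. Thus $K_U\Xi=0$, and (G2) gives $\Xi=0$.

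**Part (ii).** Let $qd>u$. The rank of (S1) is largest at generic row data, so we may work there.

Let $C$ and $\Gamma_D$ consist of the columns in $D$ of $(H_2\Lambda)^{-1}\Delta_H$ and $\Gamma$, respectively. Let $C_D$ consist of the rows of $C$ in $D$. Put $N=\mu_D+C_D$ and $\bar K=\Lambda^{-1}K$. The scaling argument for (G1), in which $N\to\mu_D$, shows that $\ker\Gamma_D$ generically contains no nonzero $N$-invariant subspace.

Since $(q-1)r<k$, some $v\ne0$ satisfies $\Gamma_DN^tv=0$ for $0\le t\le q-2$. The vectors $v,\dots,N^{q-1}v$ are linearly independent. Otherwise the first $q-1$ of them would span an invariant subspace of $\ker\Gamma_D$.

The solutions $\xi_0,\dots,\xi_{q-1}\in\mathbb R^d$ of $\sum_t\mu_U^t\bar K_U\xi_t=0$ form a space of dimension at least $qd-u$. Given one, define

$$w_t=\sum_{s=t+1}^{q-1}\mu_U^{s-t-1}\bar K_U\xi_s,\qquad W=\sum_{t=0}^{q-2}N^tv\,w_t',\qquad \Xi=\sum_{t=0}^{q-1}\xi_t(N^tv)'.$$

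We have $w_{-1}=w_{q-1}=0$ and $w_{t-1}-\mu_Uw_t=\bar K_U\xi_t$. It follows that

$$\Gamma_DW=0,\qquad NW-W\mu_U=\Xi'\bar K_U'.$$

Set $Z_{\bullet U}=-CW$ and $Z_{\bullet D}=\bar K\Xi$. Then $Z_{DU}+Z_{UD}'=\mu_DW-W\mu_U$, so $A_{DU}=W$.

In the columns of $U$, (S1) holds in the rows of $H$ by the definition of $C$, and in the proxy rows because $\Gamma_DW=0$. In the columns of $D$, it holds because $B^0K=0$. The map $(\xi_t)\mapsto Z$ is injective, which proves the bound. ∎

### S.4 Proof of Proposition 3

Put $p=n-r$ and $g=g(n,r)$.

**Part (i).** Suppose that $x\in\{-r,\dots,p\}^n$ is not rigid. We show that $\sigma(x)<g$. By Lemma 4, no vector reached from $x$ by moves is rigid.

If $r=1$ or $p=1$, then (S3) gives $\sigma(x)<0$. So let $r,p\ge2$, and put $b=\lfloor p/2\rfloor$. The pair $(r,b)$ is feasible, so

$$g\ge(r-1)(b-1).\tag{S5}$$

*Step 1: large bins.* We claim that either $\sigma(x)<g$, or some $w\ge0$ moves lead to a vector $y$, with $s_y$ items, that has the following properties for an integer $\ell\in[b,p]$.

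- **(a)** Each of the $w$ wastes is at most $\ell-1$ and is smaller than every item of $y$.
- **(b)** Either $\ell=b$ or $w+s_y+2\ell\le n$.
- **(c)** The remaining $r-w$ bins have size at most $p-1$.
- **(d)** If $w\ge1$, no item of $y$ exceeds the number of nonpositive entries of $y$.

Call a bin *large* if its size is at least $p$. Put the largest items in the large bins, one in each. Add further items to these bins for as long as one fits, and make the corresponding moves. Some item remains, since $x$ is not rigid.

Each waste $\omega$ is smaller than every remaining item, hence smaller than the first item in its bin. So $\omega\le p-1$, and that bin has size at least $2\omega+1$. Let $\ell$ be the smallest integer that is at least $b$ and exceeds all the wastes. Then (a), (c) and (d) hold.

Suppose that (b) fails. Let $s$ be the number of items of $x$, and let $u_i=|U_i|$. Then

$$2\ell-1\le u_1\le n-s\le n-w-s_y\le2\ell-1.$$

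Equality holds throughout, so $u_1=n-s=2\ell-1\ge p$ and $s=w+s_y\le r$. A bin with waste $\ell-1$ has load $\ell$. Hence all remaining items equal $\ell$, and all items of $x$ are at least $\ell$. Put $u=u_s$. Then $u\le\ell-1$, since otherwise the remaining items would fit in bins $w+1,\dots,s$. There are two cases.

First, suppose that no negative entry satisfies $1\le x_j+s\le u$. Since $u<u_1$, this forces $u\le s-2$, and $u_i=u$ for $s-u\le i\le s$. Also $r-s=2\ell-1-p\le\ell-1$. Subtracting one item from each of the first $s$ bins gives

$$\sigma(x)\le(s-u-1)(\ell-1)-(u+1)(\ell-u)+(\ell-1)u\le(s-2)(\ell-1)-1,$$

where we used $(u+1)(\ell-u)\ge\ell$. The pair $(s-1,\ell)$ is feasible, so $\sigma(x)<g$.

Second, suppose that such a negative entry $x_j$ exists. Start again from $x$ with the move that uses bin $s$, with $J=\{j\}$ and $L_j=K_\ell$. Its waste is at most $\ell-2$. It leaves $s$ items, all in $[\ell-1,p-1]$, and $2\ell-2\ge p-1$ nonpositive entries. Now treat the large bins as before. Their sizes are at most $2\ell-2$, so their wastes are at most $\ell-2$. Counting the first move, we end with $w+s_y\le s+1=n-2(\ell-1)$. Thus (a)–(d) hold with $\ell-1$ in place of $\ell$, which proves the claim.

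*Step 2: immediate cases.* Order the entries as $y_1\ge y_2\ge\cdots$. Relabel the remaining bins so that their sizes are $v_1\ge\dots\ge v_{r-w}$. Let $k$ be the number of items exceeding $b$, and call the other items *small*. By (c), $v_i-y_i\le b-1$ for $i\le\min(k,r-w)$. Each of the following cases gives $\sigma(x)<g$ by (S5).

- If $k=0$, place items for as long as one fits. By (a), the bound (S3) holds with some $z\le b$.
- If $k>r-w$, then (b) forces $\ell=b$. So $\sigma(x)\le r(b-1)-(b+1)$.
- If $1\le k\le r-w$ and some small item exceeds $v_k$, then the $w$ wastes and the sizes $v_i$, $i>k$, are at most $b-1$. Since $v_k-y_k<0$, we get $\sigma(x)<(r-1)(b-1)$.

We may therefore assume that $1\le k\le r-w$, and that the level sets of $y$ satisfy $K_t\subset\{1,\dots,k\}$ for $t>v_k$.

*Step 3: carriers.* For $v_k<t\le y_1$, let $j(t)$ be the index of the $t$-th entry of $y$ from the end. Put

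$$\gamma_t=y_{j(t)},\qquad z_t=\gamma_t+|K_t|.$$

If $w\ge1$, then $\gamma_t\le0$ by (d). If $w=0$, then $j(t)=n+1-t>r$. In both cases $j(t)>k$. Moreover, $j(t)$ lies in bin $i$ exactly when $t\le v_i$, so it lies in no bin $i\ge k$. If $z_t\ge1$, call $t$ *active* and $j(t)$ a *carrier*.

Let $i\le k$. If $v_i<t\le y_i$, then $|K_t|\ge i$ and $\gamma_t>-i$, so $t$ is active. If $y_i<t\le v_i$, then $|K_t|<i$ and $\gamma_t\le-i$, so $t$ is not active. Writing $\alpha(m)$ for the number of active $t\le m$, we obtain

$$[v_i-\alpha(v_i)]-[y_i-\alpha(y_i)]=(v_i-y_i)^+.\tag{S6}$$

Counting in two ways gives

$$\sum_{i\le k}\alpha(y_i)=\sum_{t\text{ active}}|K_t|,\qquad \sum_{i\le k}\alpha(v_i)=\sum_{t\text{ active}}\gamma_t^-.$$

Let $\tau$ be the total size of the small items that are not carriers. Summing (S6) over $i\le k$ yields

$$\sigma(y)=\sum_{i\le k}(v_i-y_i)^++\sum_{i>k}v_i-\sum_{t\text{ active}}z_t-\tau.\tag{S7}$$

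Place the carriers, with sizes $z_t$, in the bins $i>k$ for as long as one fits.

*Step 4: all carriers are placed.* Give each bin $i\le k$ the room $(v_i-y_i)^+$. Add small items that are not carriers to any of the bins for as long as one fits.

Suppose that all of them are placed. Make the moves for the bins $i>k$, letting each carrier $j(t)$ carry $K_t$. These moves are legitimate. No carrier belongs to these bins or to a carried set. The carried levels are distinct and remain above $v_k\ge v_i$ as others are deleted. Afterwards, for $i\le k$, entry $i$ equals $y_i-\alpha(y_i)$ and bin $i$ has size $v_i-\alpha(v_i)$. By (S6), the remaining items can be packed. Then $y$ is rigid, a contradiction.

So a small item of size $z\le b$ is left over. Every room, and every waste from Step 1, is at most $z-1$. By (S7), the bound (S3) holds, and $\sigma(x)<g$ by (S5).

*Step 5: a carrier $j(t)$ is left over.* Each bin $i>k$ has room at most $\min(z_t,p)-1$. Put

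$$\zeta=z_t-\gamma_t^+=|K_t|-\gamma_t^-\in[1,k].$$

The $\zeta$ indices $i$ with $\gamma_t^-<i\le|K_t|$ satisfy $v_i<t\le y_i$. They contribute nothing to the first sum in (S7).

If $\gamma_t>0$, then $w=0$, and the entries $k+1,\dots,r$ are small items of size at least $\gamma_t$ that are not carriers. So in all cases $\tau\ge(r-w-k)\gamma_t^+$.

Put $a=w+k$ and $\nu=\min(\zeta,p)$. Since $\min(z_t,p)-\gamma_t^+\le\nu\le\zeta\le z_t$, property (a) and (S7) give

$$\sigma(x)\le\phi(\nu):=(a-\nu)(\ell-1)+(r-a)(\nu-1)-\nu.$$

The function $\phi$ is affine, and $1\le\nu\le\nu^*:=\min(a,p)$. It remains to check the two endpoints.

At the first, $\phi(1)=(a-1)(\ell-1)-1<g$, because $(a,\ell)$ is feasible by (b). At the second, either $a-\nu^*=0$ or $\ell\le p=\nu^*$. Hence

$$\phi(\nu^*)\le(r-\nu^*)(\nu^*-1)-\nu^*=(r-\nu^*-1)(\nu^*-1)-1.$$

This is negative if $\nu^*=r$. Otherwise $(r-\nu^*,\nu^*)$ is feasible. In both cases $\phi(\nu^*)<g$, which proves (i).

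**Part (ii).** If $g=0$, any $rn+1$ entries of $H$ violate the order condition. Otherwise, let $(a,b)$ attain $g$, so that $a,b\ge2$. Neither coordinate can be increased. Hence either $a+2b=n$, or $a=r$ and $a+2b=n-1$.

If $a+2b=n$, let $r-a$ rows of $H$ change entirely, and let $a+b$ other rows change in the same $a+1$ columns. This is possible because $b\le p$, and it gives

$$|E|=(r-a)n+(a+b)(a+1)=rn-g+1.$$

Rows that change entirely contribute no equation. So (S1) is the system of an $(a+b)\times(a+1)$ block with $a$ proxies. By the proof of Proposition 2(ii), its solution space has dimension at least $(a+1)+2b-n=1$ for all row data.

If $a=r$ and $a+2b=n-1$, take an $(a+b+1)\times(a+1)$ block with one entry removed. Again $|E|=rn-g+1$. The solution space for the full block has dimension at least $(a+1)+2(b+1)-n=2$ for all row data. Removing the entry adds one equation, so a nonzero solution remains. ∎
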